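\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\begin{document}

\title{\textbf{Sharp Convexity Conditions for the Product of a Convex Function and Its Conjugate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
The product $K_h=hh^*$ of a convex function $h$ on $\R^n$, $n\geq2$, and its Legendre--Fenchel conjugate is a nonlinear version of the Kantorovich function $(x^TAx)(x^TA^{-1}x)$. We give sharp, dimension-free conditions for its convexity. First let $h=p^r/r$, where $p$ is an arbitrary norm and $r>1$. If $K_h$ is convex, then the ratio of the largest and smallest values of $p$ on the Euclidean unit sphere is at most an explicit constant depending only on $r$. This constant is attained in every dimension. For $r=2$ the result says that if the geometric mean of a norm and its dual is again a norm, then the ratio is at most $27/8$. Next let $h$ be $\mu$-strongly convex, with $L$-Lipschitz gradient and minimum value $h(0)=0$. The largest bound on $L/\mu$ that guarantees the convexity of $K_h$ is $3+2\sqrt2$ if $h$ is homogeneous of degree two, $3$ if $\mu\leq1\leq L$, and $(3+2\sqrt2)/2$ under no further assumption. Without homogeneity, the convexity of $K_h$ places no bound on the condition number.

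\section{Introduction}

Let $A$ be a real symmetric positive definite $n\times n$ matrix with condition number $\kappa(A)$. The function
$$K(x)=(x^TAx)(x^TA^{-1}x)$$
is the subject of the Kantorovich inequality
$$K(x)\leq\frac{(\kappa(A)+1)^2}{4\kappa(A)}\,|x|^4.$$
Zhao \cite{Z11} asked whether its convexity is governed by $\kappa(A)$ as well. He proved that $\kappa(A)\leq3+2\sqrt2$ is necessary in every dimension and sufficient in the plane. Lin and Sinnamon \cite{LS11} proved sufficiency in every dimension. Products of more than two quadratic forms are studied in \cite{LS11,Z10}.

The conjugate of $\frac12x^TAx$ is $\frac12x^TA^{-1}x$. This led Zhao \cite{Z11} to propose the study of
$$K_h(x)=h(x)h^*(x),\qquad h^*(x)=\sup_y\{x^Ty-h(y)\},$$
for a general convex function $h$. We know of no later results on the convexity of $K_h$ for nonquadratic $h$. The quadratic theorem suggests two questions. Does the convexity of $K_h$ force $h$ to be nearly Euclidean, uniformly in the dimension? Which bounds on the condition number of $h$ force $K_h$ to be convex?

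These are now different questions. For example, let $h(x)=\frac12(|x_1|+|x_2|)^2$ on $\R^2$. This function is within a factor $2$ of $\frac12|x|^2$. Yet $4K_h(x)=x_1^2(x_1+x_2)^2$ on the sector $0<x_2<x_1$, and this is not convex. So a bound on the shape of the level sets cannot be expected to suffice. Our necessary condition will concern shape, and our sufficient conditions will concern curvature.

The main result answers the first question for $h=p^r/r$, where $p$ is any norm and $r>1$. No smoothness is assumed. Put $r'=r/(r-1)$. We prove that the convexity of $K_h$ implies
\begin{equation}\label{Dr}
\frac{\max_{|x|=1}p(x)}{\min_{|x|=1}p(x)}\ \leq\ D_r:=\left(\frac{r'+1}{2}\right)^{r-\frac12}\left(\frac{r+1}{2}\right)^{r'-\frac12},
\end{equation}
and that equality occurs for every $r>1$ and every $n\geq2$. In particular, $D_2=27/8$. For norms given by an inner product, the corresponding bound is only $1+\sqrt2$, so ellipsoids are not extremal.

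In the quadratic case, necessity is proved by restricting to the plane of two eigenvectors. A general norm has no such plane, since the dual of a section of its unit ball is a projection of the dual ball. We use instead a decomposition due to Moreau \cite{M65}.

The case $r=2$ has a geometric meaning. The geometric mean of two support functions is the starting point of the logarithmic mean of convex bodies \cite{BLYZ}, but it need not be a support function. By (\ref{Dr}), for an origin-symmetric body and its polar it can be one only if the circumradius of the body is at most $27/8$ times its inradius. The analogy between polarity and matrix inversion is developed in a different direction by Milman and Rotem \cite{MR17}.

For the second question, let $h$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum value $h(0)=0$. If $h$ is homogeneous of degree two, the bound $L/\mu\leq3+2\sqrt2$ remains sufficient, by a local comparison with quadratic forms. For general $h$ it is not sufficient, and we show that the correct constant is exactly half as large. If the interval $[\mu,L]$ contains $1$, the correct constant is $3$. In this last case the Kantorovich inequality also holds for $4K_h$ with its classical constant. These proofs combine the inequalities that a smooth convex function satisfies on a finite set, a technique from performance estimation \cite{DT14,THG17}.

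Section 2 proves (\ref{Dr}), constructs the extremal norms, and shows that homogeneity cannot be dropped. Section 3 gives the sharp sufficient condition for homogeneous functions. Section 4 gives the sharp sufficient conditions without homogeneity. The last section lists what remains open.

\emph{Notation:} We assume $n\geq2$ throughout. The Euclidean norm is $|\cdot|$ and the standard basis is $e_1,\dots,e_n$. For a norm $p$, the left-hand side of (\ref{Dr}) is denoted by $d(p)$. For $0<\mu\leq L$, the class $\F_{\mu,L}$ consists of all $h:\R^n\to\R$ such that $\min h=h(0)=0$ and both $h-\frac\mu2|\cdot|^2$ and $\frac L2|\cdot|^2-h$ are convex. Such an $h$ has a Lipschitz gradient, its conjugate lies in $\F_{1/L,1/\mu}$, and $\nabla h^*$ is the inverse map of $\nabla h$ (see \cite{R70,THG17}).

\section{A sharp necessary condition for the convexity of $K_h$}

Let $p$ be a norm on $\R^n$ and $q$ its dual norm. If $h=p^r/r$ with $r>1$, then $h^*=q^{r'}/r'$. Put
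$$\alpha=\frac1{r'},\qquad\beta=\frac1r,\qquad N=p^\alpha q^\beta.$$
Then $\alpha+\beta=1$ and $K_h=N^{r+r'}/(rr')$. The function $N$ is even, homogeneous of degree one and positive away from the origin. It is therefore a norm exactly when $\{N\leq1\}$ is convex. Hence
\begin{equation}\label{equiv}
K_h\textrm{ is convex}\quad\Longleftrightarrow\quad N\textrm{ is a norm}.
\end{equation}
We will use the constants
$$\omega=1+2\alpha\beta,\qquad\xi=\sqrt{\frac{\alpha(1+\beta)}{\omega}},\qquad\eta=\sqrt{\frac{\beta(1+\alpha)}{\omega}}.$$
They satisfy
\begin{equation}\label{const}
\xi^2+\eta^2=1,\qquad
1+\alpha\beta-\alpha\xi^2-\beta\eta^2=\frac{2\alpha\beta(2+\alpha\beta)}{\omega}=2\omega\xi^2\eta^2.
\end{equation}

\subsection{The dimension-free bound}

We first split a vector into two parts that give equality in the inequality $z^Tz'\leq q(z)p(z')$.\\

\textbf{Lemma 2.1.} \emph{Every $c\neq0$ can be written as $c=z+z'$ with}
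$$q(z)p(z')=z^Tz',\qquad\beta N(z)=\alpha N(z').$$

\emph{Proof.} For $\lambda>0$, let $z_\lambda$ be the unique minimizer of $\frac\lambda2q(z)^2+\frac12|z-c|^2$, and put $z'_\lambda=c-z_\lambda$. This is Moreau's decomposition \cite{M65}. The optimality condition is $z'_\lambda\in\lambda q(z_\lambda)\partial q(z_\lambda)$. It gives $z_\lambda\neq0$ and
$$p(z'_\lambda)=\lambda q(z_\lambda),\qquad z_\lambda^Tz'_\lambda=\lambda q(z_\lambda)^2=q(z_\lambda)p(z'_\lambda).$$
Since $z_\lambda^Tz'_\lambda\geq0$, both vectors have length at most $|c|$. Boundedness and uniqueness of the minimizer show that $z_\lambda$ is continuous in $\lambda$. The relation $p(z'_\lambda)=\lambda q(z_\lambda)$ shows that $z'_\lambda\to0$ as $\lambda\to0$ and that $z_\lambda\to0$ as $\lambda\to\infty$. Thus $\beta N(z_\lambda)-\alpha N(z'_\lambda)$ changes sign, and it vanishes for some $\lambda$. $~~\Box$\\

\textbf{Theorem 2.2.} \emph{Let $p$ be any norm on $\R^n$, let $r>1$, and let $h=p^r/r$. If $K_h$ is convex, then $d(p)\leq D_r$. In particular, if $\sqrt{pq}$ is a norm, then $d(p)\leq27/8$.}\\

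\emph{Proof.} Let $M$ and $M'$ be the maxima of $p$ and $q$ on the Euclidean unit sphere. By duality, $1/M'$ is the minimum of $p$ on that sphere, so $d(p)=MM'$. Put $P=p/M$ and $Q=q/M'$. Then $P,Q\leq|\cdot|$.

Choose unit vectors $e,e'$ with $P(e)=Q(e')=1$. Changing the sign of $e'$ if necessary, we assume $e^Te'\geq0$. A subgradient of $P$ at $e$ is also a subgradient of $|\cdot|$ at $e$, and so it equals $e$. Hence $P(x)\geq e^Tx$ for all $x$. Likewise $Q(x)\geq e'^Tx$. The angle between $e$ and $e'$ is at most $\pi/2=\arccos\xi+\arccos\eta$. The arc joining them therefore contains a unit vector $c$ with
\begin{equation}\label{c}
P(c)\geq\xi,\qquad Q(c)\geq\eta.
\end{equation}

Write $c=z+z'$ as in Lemma 2.1. By (\ref{equiv}), $N(c)\leq N(z)+N(z')$. Together with $\beta N(z)=\alpha N(z')$, this gives
$$N(z)\geq\alpha N(c),\qquad N(z')\geq\beta N(c).$$
Raise these inequalities to the powers $1/\beta$ and $1/\alpha$, respectively, and multiply them. Using $Q(z)P(z')=z^Tz'/d(p)$ and (\ref{c}), we obtain
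\begin{equation}\label{key}
\alpha^{1/\beta}\beta^{1/\alpha}\,d(p)\leq
\left(\frac{P(z)}{P(c)}\right)^{\alpha/\beta}\left(\frac{Q(z')}{Q(c)}\right)^{\beta/\alpha}\frac{z^Tz'}{\xi\eta}.
\end{equation}

To bound the right-hand side, put
$$u=2z-\alpha c,\qquad v=2z'-\beta c,\qquad s=\frac{|u|}{\xi},\qquad t=\frac{|v|}{\eta},$$
$$E=\frac{\alpha(s-1)}{\beta(1+\alpha)}+\frac{\beta(t-1)}{\alpha(1+\beta)}.$$
The triangle inequality and (\ref{c}) give $2P(z)\leq\alpha P(c)+|u|\leq(\alpha+s)P(c)$. Similarly, $2Q(z')\leq(\beta+t)Q(c)$. Since $1+y\leq\exp(y)$ for all real $y$,
\begin{equation}\label{first}
\left(\frac{P(z)}{P(c)}\right)^{\alpha/\beta}\left(\frac{Q(z')}{Q(c)}\right)^{\beta/\alpha}
\leq\left(\frac{1+\alpha}2\right)^{\alpha/\beta}\left(\frac{1+\beta}2\right)^{\beta/\alpha}\exp(E).
\end{equation}
Next, $u+v=c$ and $|c|=1$, so
$$2u^Tv=1-|u|^2-|v|^2,\quad2u^Tc=1+|u|^2-|v|^2,\quad2v^Tc=1-|u|^2+|v|^2.$$
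By (\ref{const}) and the inequality $y^2-1\geq2(y-1)$, it follows that
\begin{align}
0\leq4z^Tz'&=(u+\alpha c)^T(v+\beta c)=1+\alpha\beta-\alpha|u|^2-\beta|v|^2\nonumber\\
&=2\omega\xi^2\eta^2-\alpha\xi^2(s^2-1)-\beta\eta^2(t^2-1)\nonumber\\
&\leq2\omega\xi^2\eta^2(1-E).\label{second}
\end{align}
Insert (\ref{first}) and (\ref{second}) into (\ref{key}) and use $(1-E)\exp(E)\leq1$. This yields
$$d(p)\leq\alpha^{-1/\beta}\beta^{-1/\alpha}\left(\frac{1+\alpha}2\right)^{\alpha/\beta}\left(\frac{1+\beta}2\right)^{\beta/\alpha}\frac{\omega\xi\eta}2.$$
As $\omega\xi\eta=\sqrt{\alpha\beta(1+\alpha)(1+\beta)}$, the right-hand side equals
\begin{equation}\label{Dab}
\left(\frac{1+\alpha}{2\alpha}\right)^{\frac1\beta-\frac12}\left(\frac{1+\beta}{2\beta}\right)^{\frac1\alpha-\frac12}=D_r.
\end{equation}
This completes the proof. $~~\Box$

\subsection{Norms attaining the bound}

\textbf{Theorem 2.3.} \emph{For every $r>1$ and $n\geq2$, there is a norm $p$ on $\R^n$ such that $d(p)=D_r$ and $K_h$ is convex for $h=p^r/r$.}\\

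\emph{Proof.} We work first in the plane.

\emph{Step 1: two auxiliary functions.} Let $\Gamma$ be the broken line with vertices
$$(0,1),\qquad(s_0,t_0)=\left(\frac\alpha{1+\alpha},\frac\beta{1+\beta}\right),\qquad(1,0).$$
It is the graph of a decreasing function $t=\tau(s)$ with inverse $s=\sigma(t)$. Put
$$\ell(s,t)=\eta^2s+\xi^2t,\qquad U(s)=\frac{\ell(s,\tau(s))}{\eta^2},\qquad V(t)=\frac{\ell(\sigma(t),t)}{\xi^2}.$$
Then $U(0)=\xi^2/\eta^2$, $U(s_0)=2\alpha/(1+\alpha)$ and $U(1)=1$. So $U$ has slope $-\alpha/\beta$ on $[0,s_0]$ and equals $\alpha+\beta s$ on $[s_0,1]$. Similarly, $V$ has slope $-\beta/\alpha$ on $[0,t_0]$ and equals $\beta+\alpha t$ on $[t_0,1]$.

Define positive increasing $C^1$ functions on $[0,1]$ by
$$f'=f/U,\qquad g'=g/V,\qquad f(1)=g(1)=1.$$
Away from $s_0$ we have $(f^\beta)''=\beta f^\beta(\beta-U')/U^2\geq0$. Hence $f^\beta$ is convex, and so is $f$. In the same way, $g^\alpha$ and $g$ are convex. Moreover,
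\begin{equation}\label{near1}
f(s)^\beta=\alpha+\beta s\ \textrm{ on }[s_0,1],\qquad g(t)^\alpha=\beta+\alpha t\ \textrm{ on }[t_0,1].
\end{equation}
Integrating $1/U$ over the two pieces gives
$$\frac1{f(0)}=\left(\frac{1+\beta}{2\beta}\right)^{\beta/\alpha}\left(\frac{1+\alpha}{2\alpha}\right)^{1/\beta}.$$
By (\ref{Dab}), this means that
\begin{equation}\label{f0}
\frac{\xi}{\eta f(0)}=D_r.
\end{equation}

\emph{Step 2: the norms.} Set $P(0)=Q(0)=0$. For a nonzero $x=(\pm\eta X,\pm\xi Y)$ with $X,Y\geq0$, define
$$\big(P(x),Q(x)\big)=\begin{cases}\big(\xi Y,\ \eta Yf(X/Y)\big)&\textrm{if }X\leq Y,\\[2pt]
\big(\xi Xg(Y/X),\ \eta X\big)&\textrm{if }Y\leq X.\end{cases}$$
We claim that $P$, $Q$ and $P^\alpha Q^\beta$ are norms. Up to positive constant factors, their restrictions to the half-line $Y=1$, $X=s\geq0$ are as follows:
$$\begin{array}{c|ccc}
&P&Q&P^\alpha Q^\beta\\\hline
0\leq s\leq1&1&f(s)&f(s)^\beta\\
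s\geq1&s\,g(1/s)&s&s\,g(1/s)^\alpha
\end{array}$$
Every entry is convex, because $s\phi(1/s)$ is convex whenever $\phi$ is. By (\ref{near1}), the two entries in each column have the same value and derivative at $s=1$. The derivatives at $s=0$ are nonnegative. So all three restrictions are convex and nondecreasing.

By homogeneity and continuity, the three functions are convex on the quadrant and nondecreasing in $X$. The same argument on the half-line $X=1$ shows that they are nondecreasing in $Y$. Since they depend only on $|x_1|$ and $|x_2|$, they are norms.

\emph{Step 3: duality.} Along $\Gamma$ we have
$$d\log(fg)=\frac{\eta^2ds+\xi^2dt}{\ell}=d\log\ell.$$
So $f(s)g(t)/\ell(s,t)$ is constant on $\Gamma$. Its value, computed at $(0,1)$ from (\ref{f0}), is $1/(D_r\xi\eta)$. For fixed $t\in(0,1]$, its logarithmic derivative in $s$ is
$$\eta^2\left(\frac1{\ell(s,\tau(s))}-\frac1{\ell(s,t)}\right).$$
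This is negative for $s<\sigma(t)$ and positive for $s>\sigma(t)$. Consequently,
$$\ell(s,t)\leq D_r\,\xi\eta\,f(s)g(t)\quad\textrm{on }[0,1]^2,\quad\textrm{with equality on }\Gamma.$$
For $x=(\eta s,\xi)$ and $x'=(\eta,\xi t)$, this reads
\begin{equation}\label{dual}
x^Tx'\leq D_r\,Q(x)P(x').
\end{equation}
By homogeneity, (\ref{dual}) holds in the first quadrant whenever $x$ is in the sector $X\leq Y$ and $x'$ is in the sector $Y\leq X$. If $x$ has $Y<X$, then raising $Y$ to $X$ leaves $Q(x)$ unchanged and does not decrease $x^Tx'$. The analogous statement holds for $x'$ and $P$. Thus (\ref{dual}) holds on the whole quadrant, and hence on $\R^2$.

For $x=(\eta s,\xi)$ with $s\in[0,1]$, equality is attained at $x'=(\eta,\xi\tau(s))$. For $x=(\eta,\xi t)$ with $t\in[0,1]$, it is attained at $x'=(\eta,0)$, since neither side then depends on $t$. Therefore the dual norm of $P$ is $D_rQ$. The last equality also gives $P(1,0)=1/D_r$, while $P(0,1)=1$.

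\emph{Step 4: higher dimensions.} Write $x=(x_1,\hat x)\in\R\times\R^{n-1}$ and put $p(x)=P(x_1,|\hat x|)$. By the monotonicity in Step 2, $p$ is a norm, its dual is $q(x)=D_rQ(x_1,|\hat x|)$, and $p^\alpha q^\beta$ is a norm. So $K_h$ is convex and $d(p)\geq D_r$. Theorem 2.2 gives $d(p)=D_r$. $~~\Box$\\

For $r=2$, the extremal planar norm is given in the first quadrant by
$$P(x)=\begin{cases}x_2&\textrm{if }x_1\leq x_2,\\
(x_1+x_2)^2/(4x_1)&\textrm{if }x_1/3\leq x_2\leq x_1,\\
8x_1^2/\big(27(x_1-x_2)\big)&\textrm{if }x_2\leq x_1/3.\end{cases}$$
Its dual norm is $\frac{27}8P(x_2,x_1)$.

\subsection{The role of homogeneity}

Theorem 2.2 also constrains a general function that has a homogeneous leading term.\\

\textbf{Corollary 2.4.} \emph{Let $h$ be convex, let $h$ and $h^*$ be finite on $\R^n$, and let $K_h$ be convex. Suppose that $t^{-r}h(tx)\to p(x)^r/r$ for all $x$, either as $t\to0^+$ or as $t\to\infty$, where $p$ is a norm and $r>1$. Then $d(p)\leq D_r$.}\\

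\emph{Proof.} The convex functions $t^{-r}h(t\,\cdot)$ converge locally uniformly, and their limit is superlinear. At each fixed point, the maximizers defining their conjugates therefore stay bounded, and the conjugates converge to $q^{r'}/r'$. These conjugates are $s^{-r'}h^*(s\,\cdot)$ with $s=t^{r-1}$. Hence the convex functions $t^{-r-r'}K_h(t\,\cdot)$ converge to $p^rq^{r'}/(rr')$, and Theorem 2.2 applies. $~~\Box$\\

Without an assumption of this kind there is no bound. The reason is that $h^*$ on the unit sphere may depend on $h$ at a very different scale.\\

\textbf{Proposition 2.5.} \emph{For every $C>1$, there are $0<\mu<L$ and an even function $h\in\F_{\mu,L}$ such that $K_h$ is convex and $h(e_1)=Ch(e_2)$.}\\

\emph{Proof.} Let $A(t)=\textrm{diag}(C^{\cos\pi t},1,\dots,1)$, so that $A(t+1)=A(t)^{-1}$. For small $\varepsilon>0$, put
$$A_x=A(\varepsilon\log|x|),\qquad g(x)=\tfrac12x^TA_xx,\qquad g(0)=0.$$
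The function $g$ is $C^1$. For $x\neq0$,
$$\nabla g(x)=A_xx+O(\varepsilon|x|),\qquad\nabla^2g(x)=A_x+O(\varepsilon),$$
where all implied constants are independent of $x$ and $\varepsilon$. Let $\lambda=\exp(1/\varepsilon)$ and $h=\lambda g$. For small $\varepsilon$, the function $h$ lies in some class $\F_{\mu,L}$, and $h(e_1)=Ch(e_2)$.

For $x\neq0$ let $y=\nabla h^*(x)$, so that $x=\lambda\nabla g(y)$. Then $\varepsilon\log|x|=1+\varepsilon\log|y|+O(\varepsilon)$, and hence $A_y^{-1}=A_x+O(\varepsilon)$. Since $h^*(x)=x^Ty-h(y)$ and $\nabla^2h^*(x)=(\nabla^2h(y))^{-1}$, we get
$$\lambda h^*(x)=g(x)+O(\varepsilon|x|^2),\qquad\lambda\nabla h^*(x)=A_xx+O(\varepsilon|x|),$$
$$\lambda\nabla^2h^*(x)=A_x+O(\varepsilon).$$
As $K_h=g\cdot\lambda h^*$, it follows that
$$\nabla^2K_h(x)=(x^TA_xx)A_x+2A_xxx^TA_x+O(\varepsilon|x|^2).$$
For small $\varepsilon$ this is positive definite at every $x\neq0$. Thus $K_h$ is convex on every line missing the origin, and by continuity on every line. $~~\Box$

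\section{A sharp sufficient condition for homogeneous functions}

We keep the notation of Section 2. For $r=2$ and quadratic $h$, the next theorem is the result of Zhao \cite{Z11} and Lin and Sinnamon \cite{LS11}. Related computations for binary forms appear in \cite{Rez}. The extension to other norms comes from comparing $p^2$ and $q^2$ with their second-order Taylor polynomials.\\

\textbf{Theorem 3.1.} \emph{Let $p$ be a norm with $p^2/2\in\F_{\mu,L}$, let $\kappa=L/\mu$, and let $h=p^r/r$ with $r>1$. Then $K_h$ is convex if
\begin{equation}\label{hom}
\kappa+\frac1\kappa\leq2\sqrt{1+2rr'}.
\end{equation}
If $p(x)^2=x^TAx$ and $\kappa=\kappa(A)$, then (\ref{hom}) is also necessary. For $r=2$, condition (\ref{hom}) is $\kappa\leq3+2\sqrt2$.}\\

\emph{Proof.} By (\ref{equiv}), it suffices to study $N$ on lines $x+tv$ with $x,v$ linearly independent. On such a line, $p$, $q$ and $N$ have locally Lipschitz derivatives. So $N$ is convex there if $N''\geq0$ at each point where $p''$ and $q''$ exist. Take such a point to be $t=0$, and put
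$$a_1=p'/p,\qquad b_1=\sqrt{p''/p},\qquad a_2=q'/q,\qquad b_2=\sqrt{q''/q}.$$
Differentiating $\log N=\alpha\log p+\beta\log q$ twice gives
$$N''/N=\alpha b_1^2+\beta b_2^2-\alpha\beta(a_1-a_2)^2.$$
Restrict $p^2/2$ and $q^2/2$ to the plane with basis $x,v$. By homogeneity, their Hessians at $x$ in this basis are
$$A_1=p(x)^2\begin{pmatrix}1&a_1\\a_1&a_1^2+b_1^2\end{pmatrix},\qquad
A_2=q(x)^2\begin{pmatrix}1&a_2\\a_2&a_2^2+b_2^2\end{pmatrix}.$$
If $G$ is the Gram matrix of $x,v$, then $\mu G\preceq A_1\preceq LG$ and $G/L\preceq A_2\preceq G/\mu$. So $b_1,b_2>0$, and the eigenvalues of $A_2^{-1}A_1$ lie in $[\mu^2,L^2]$. Thus
$$\frac{(a_1-a_2)^2+b_1^2+b_2^2}{b_1b_2}=\frac{\textrm{tr}(A_2^{-1}A_1)}{\sqrt{\det(A_2^{-1}A_1)}}\leq\kappa+\frac1\kappa.$$
With $\rho=b_1/b_2$, we obtain
\begin{equation}\label{N2}
\frac{N''}{\alpha\beta\,b_1b_2\,N}\geq(r+1)\rho+\frac{r'+1}{\rho}-\left(\kappa+\frac1\kappa\right).
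\end{equation}
The sum of the first two terms has minimum $2\sqrt{(r+1)(r'+1)}=2\sqrt{1+2rr'}$, attained at $\rho_0=\sqrt{(r'+1)/(r+1)}$. This proves sufficiency.

Now let $p(x)^2=x^TAx$, and let $\mu,L$ be the extreme eigenvalues of $A$. On the plane of two corresponding eigenvectors, (\ref{N2}) is an equality, and $\rho=\mu Lq(x)^2/p(x)^2$ takes every value in $[1/\kappa,\kappa]$. If (\ref{hom}) fails, then
$$\rho_0+\frac1{\rho_0}<(r+1)\rho_0+\frac{r'+1}{\rho_0}<\kappa+\frac1\kappa.$$
So $\rho=\rho_0$ at some point, and $N''<0$ there. $~~\Box$

\section{Sharp sufficient conditions without homogeneity}

For a general $h\in\F_{\mu,L}$, the Hessian at a point no longer determines the value and gradient there. We use instead the relations among the three points $0$, $x$ and $\nabla h^*(x)$.

\subsection{Inequalities at three points}

Recall that a convex function $\varphi$ on $\R^n$ with $1$-Lipschitz gradient satisfies
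\begin{equation}\label{S}
S(z,w):=\varphi(z)-\varphi(w)-\nabla\varphi(w)^T(z-w)-\tfrac12|\nabla\varphi(z)-\nabla\varphi(w)|^2\geq0
\end{equation}
for all $z,w$; see, for example, \cite[Corollary 1]{THG17}.\\

\textbf{Lemma 4.1.} \emph{Let $h\in\F_{\mu,L}$ with $\delta=L-\mu>0$, and let $x\in\R^n$. Define $u,v$ by
$$\nabla h(x)=\mu x+\delta u,\qquad\mu L\,\nabla h^*(x)=\mu x+\delta v.$$
Then there are numbers $a,a',b,b'\geq0$ such that}
\begin{gather}
h(x)=\tfrac\mu2|x|^2+\delta\left(\tfrac12|u|^2+a\right),\qquad
\mu Lh^*(x)=\tfrac\mu2|x|^2+\delta\left(\tfrac12|v|^2+b\right),\label{L1}\\
a+a'=u^T(x-u),\qquad b+b'=v^T(x-v),\label{L2}\\
(x-u)^T(x-v)\leq La+b/\mu,\qquad u^Tv\leq\mu a'+b'/L.\label{L3}
\end{gather}

\emph{Proof.} The function $\varphi=(h-\frac\mu2|\cdot|^2)/\delta$ satisfies (\ref{S}), and $\varphi(0)=0$, $\nabla\varphi(0)=0$, $\nabla\varphi(x)=u$. Put $y=\nabla h^*(x)$ and $g=\nabla\varphi(y)$. From $x=\nabla h(y)=\mu y+\delta g$ and the definition of $v$, we find
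$$g=(x-v)/L,\qquad y-g=v/\mu.$$
Set
$$a=S(x,0),\quad a'=S(0,x),\quad b=\mu L\,S(0,y),\quad b'=\mu L\,S(y,0).$$
Then (\ref{L2}) and the first formula in (\ref{L1}) follow directly. For the second formula, note that
$$h^*(x)=x^Ty-h(y)=\tfrac\mu2|y|^2+\delta\left(\tfrac12|g|^2+S(0,y)\right).$$
Therefore
$$\mu Lh^*(x)=\frac{|\mu x+\delta v|^2+\mu\delta|x-v|^2}{2L}+\delta b=\tfrac\mu2|x|^2+\tfrac\delta2|v|^2+\delta b.$$
Finally,
$$S(x,y)=a+\frac b{\mu L}-g^T(x-u),\qquad S(y,x)=a'+\frac{b'}{\mu L}-u^T(y-g).$$
The nonnegativity of these two quantities is (\ref{L3}). $~~\Box$\\

A first consequence is a Kantorovich inequality for $K_h$.\\

\textbf{Corollary 4.2.} \emph{If $h\in\F_{\mu,L}$ and $\mu\leq1\leq L$, then for all $x$,}
$$h(x)+\mu Lh^*(x)\leq\frac{\mu+L}2|x|^2,\qquad4K_h(x)\leq\frac{(\mu+L)^2}{4\mu L}|x|^4.$$

\emph{Proof.} The case $\mu=L$ is trivial. Otherwise, (\ref{L1}) and (\ref{L2}) give
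$$\frac{\mu+L}2|x|^2-h(x)-\mu Lh^*(x)=\frac\delta2|x-u-v|^2+\delta(a'+b'-u^Tv).$$
This is nonnegative by (\ref{L3}). The second assertion follows from the arithmetic--geometric mean inequality. $~~\Box$\\

For $\mu+L=2$, the first inequality is a reformulation of the sharp rate for gradient descent due to de Klerk, Glineur and Taylor \cite[Theorem 4.2]{KGT17}. Their proof uses the same three instances of (\ref{S}).

\subsection{The convexity conditions and their sharpness}

\textbf{Theorem 4.3.} \emph{Let $h\in\F_{\mu,L}$. Then $K_h$ is convex in each of the following cases:}

(i) $L/\mu\leq(3+2\sqrt2)/2$;

(ii) \emph{$\mu\leq1\leq L$ and $L/\mu\leq3$.}\\

\emph{Proof.} Increasing $L$ enlarges the class, so we may assume that $L/\mu$ equals the stated constant. Put $k=L/\mu-1$. On a line with unit direction $w$, the function $K_h$ has a locally Lipschitz derivative. At almost every point $x$ of the line,
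$$K_h''\geq\mu h^*(x)+\frac{h(x)}L+2\big(w^T\nabla h(x)\big)\big(w^T\nabla h^*(x)\big).$$
In the notation of Lemma 4.1, $\nabla h(x)=\mu(x+ku)$ and $\nabla h^*(x)=(x+kv)/L$. Using (\ref{L1}) and the scalar inequality $2st\geq-\frac12(s-t)^2$, we get
$$\frac L\mu K_h''\geq J:=|x|^2+\frac k2\left(|u|^2+|v|^2\right)+k(a+b)-\frac{k^2}2|u-v|^2.$$
It suffices to show that $J\geq0$ for $x\neq0$.

\emph{Case (i).} Here $k=\frac12+\sqrt2$. Let $T=|u|^2+|v|^2$. By (\ref{L2}), $T\leq x^T(u+v)\leq|x|\,|u+v|$. Hence
$$|u-v|^2=2T-|u+v|^2\leq2T-T^2/|x|^2.$$
Since $k^2-k/2=\sqrt2\,k$, it follows that
$$J\geq|x|^2-\sqrt2\,kT+\frac{k^2T^2}{2|x|^2}=\left(|x|-\frac{kT}{\sqrt2\,|x|}\right)^2\geq0.$$

\emph{Case (ii).} Here $k=2$. From $\mu\leq1\leq L=3\mu$ we have $L\leq3$ and $1/\mu\leq3$. Expanding and using (\ref{L2}), one verifies the identity
$$J=3|x-u-v|^2+2\left[3a+3b-(x-u)^T(x-v)\right]+4(a'+b').$$
The bracket is nonnegative by (\ref{L3}). $~~\Box$\\

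To prove sharpness, we change the Hessian of a function at a point while keeping its value and gradient there. This is done with the usual logarithmic cutoff.\\

\textbf{Lemma 4.4.} \emph{Let $g$ be $C^\infty$ on $\R^n$ with $\mu I\prec\nabla^2g\prec LI$, and suppose that $\nabla^2g$ is constant near $x_0$. Let $\mu I\prec B\prec LI$. Then $g$ can be modified in an arbitrarily small ball around $x_0$ so that its Hessian equals $B$ near $x_0$. The modification preserves smoothness, the strict Hessian bounds, and the value and gradient at $x_0$.}\\

\emph{Proof.} Take any $\rho>0$ so small that $\nabla^2g$ equals a constant matrix $A$ on the ball $|w|\leq\rho$, where $w=x-x_0$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Add to $g$ the function
$$\tfrac12w^T(B-A)w\cdot\psi\big(\varepsilon\log(|w|/\rho)\big).$$
The gradient and Hessian of the cutoff factor are $O(\varepsilon/|w|)$ and $O(\varepsilon/|w|^2)$. So on the ball the new Hessian is $(1-\psi)A+\psi B+O(\varepsilon)$. For small $\varepsilon$, it lies strictly between $\mu I$ and $LI$. $~~\Box$\\

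\textbf{Theorem 4.5.} (i) \emph{Let $\kappa>(3+2\sqrt2)/2$. For all sufficiently large $\mu$, there is a $C^\infty$ function $h\in\F_{\mu,\kappa\mu}$ such that $K_h$ is not convex.}

(ii) \emph{Whenever $L/\mu>3$, there is a $C^\infty$ function $h\in\F_{\mu,L}$ such that $K_h$ is not convex.}\\

\emph{Proof.} For $k,\lambda>0$ and $c\in(0,1)$, put $\Lambda=\lambda(1+k)$ and
$$w_\pm=\sqrt c\,e_1\pm\sqrt{1-c}\,e_2,\qquad A_\pm=I+kw_\pm w_\pm^T,\qquad y=A_-e_1/\Lambda.$$
The points $0$, $e_1$ and $y$ are distinct. Suppose that a smooth strongly convex function $h$ has the following two properties:

(a) at $e_1$ it has the value and gradient of $\frac\lambda2x^TA_+x$, and Hessian $\lambda I$;

(b) at $y$ it has the value and gradient of $\frac\Lambda2x^TA_-^{-1}x$, and Hessian $\Lambda I$.

\noindent Then $\nabla h(y)=e_1$. So at the point $e_1$,
$$h=\frac{\lambda(1+kc)}2,\qquad\partial_2h=\lambda k\sqrt{c(1-c)},\qquad\partial_2^2h=\lambda,$$
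$$h^*=\frac{1+kc}{2\Lambda},\qquad\partial_2h^*=-\frac{k\sqrt{c(1-c)}}\Lambda,\qquad\partial_2^2h^*=\frac1\Lambda.$$
Consequently,
\begin{equation}\label{neg}
(1+k)\,\partial_2^2K_h(e_1)=1+kc-2k^2c(1-c).
\end{equation}

\emph{Case (i).} Choose $k>\frac12+\sqrt2$ and $\gamma>1$ with $\gamma(1+k)<\kappa$, and let $c=(2k-1)/(4k)$. The right-hand side of (\ref{neg}) is then $1-(2k-1)^2/8<0$.

Apply Lemma 4.4 to $\frac\gamma2x^TA_+x$ at the origin, with Hessian bounds $1$ and $\kappa$. We obtain a function $g$ that is unchanged for $|x|\geq\frac12$ and equals $\frac12\gamma(1+k)x^TA_-^{-1}x$ on an open ball around $0$. Put $\lambda=\gamma\mu$. For all large $\mu$, the point $y$ lies in that ball. Now apply Lemma 4.4 to $\mu g$ at $e_1$ and at $y$, in disjoint balls that miss the origin. This gives $h\in\F_{\mu,\kappa\mu}$ satisfying (a) and (b).

\emph{Case (ii).} Choose $k>2$ and $\lambda$ with $\mu<\lambda<\Lambda<L$, and let $c=\frac12$. The right-hand side of (\ref{neg}) is then $(1+k)(2-k)/2<0$.

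Since $w_+$ and $w_-$ are now orthogonal, $\lambda A_+$ and $\Lambda A_-^{-1}$ agree on the plane spanned by $e_1,e_2$. Thus $\frac\lambda2x^TA_+x$ has the values and gradients required in both (a) and (b). Applying Lemma 4.4 at $e_1$ and at $y$ as before gives the required $h$. $~~\Box$\\

Theorems 4.3 and 4.5 together give two exact characterizations.\\

\textbf{Corollary 4.6.} (i) \emph{Given $\kappa\geq1$, the function $K_h$ is convex for every $\mu>0$ and every $h\in\F_{\mu,\kappa\mu}$ if and only if $\kappa\leq(3+2\sqrt2)/2$.}

(ii) \emph{Given $0<\mu\leq1\leq L$, the function $K_h$ is convex for every $h\in\F_{\mu,L}$ if and only if $L/\mu\leq3$.}

\section{Conclusions}

For quadratic $h$, the single constant $3+2\sqrt2$ decides the convexity of $hh^*$. For nonquadratic $h$, the necessary and the sufficient conditions separate, but their sharp constants are still independent of the dimension. If $h=p^r/r$ for a norm $p$, convexity forces $d(p)\leq D_r$, and this bound is attained. If $h\in\F_{\mu,L}$, the best sufficient bound on $L/\mu$ is $3+2\sqrt2$ for $h$ homogeneous of degree two, $3$ when $\mu\leq1\leq L$, and $(3+2\sqrt2)/2$ in general.

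Two questions are not settled here. The proof of Theorem 2.2 uses the symmetry of the norm to arrange $e^Te'\geq0$. What is the corresponding result for homogeneous functions that are not even? Also, for a fixed interval $[\mu,L]$ that does not contain $1$ and satisfies $(3+2\sqrt2)/2<L/\mu\leq3$, exactly when is $K_h$ convex for all $h\in\F_{\mu,L}$?

\end{document}
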